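# The cost of convex threshold triggering for disturbed linear systems with many unstable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khojasteh, Hedayatpour, Cortés and Franceschetti stabilize a disturbed scalar plant over a channel with delay at most $\gamma$ by sending a packet whenever the estimation error reaches a fixed threshold. We study how far this design extends to $n$ modes. We allow any fixed convex threshold set and any encoder and decoder. We keep a constant packet size, one packet in flight, and a reset of the error to the interior of the set.

For $n$ identical modes with eigenvalue $\lambda>0$, the least packet size is $n\lambda\gamma/\ln2+\log n+O(\log(2+n\lambda\gamma))$ bits. Periodic transmission needs only the first term. At least $n+1$ symbols are necessary, and $n+1$ suffice exactly when $e^{\lambda\gamma}<1+1/n+1/n^2$. For diagonal plants with eigenvalues in $[\lambda,2\lambda]$, using only $N$ symbols forces the threshold radius to grow exponentially in $n/N$. Finally, if the open-loop flow never decreases the triggering norm, the best ratio of packet size to minimum triggering interval tends, as $\gamma\to0$, to the entropy rate of all modes but the slowest.

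## I. Introduction

When a feedback loop is closed over a digital link, data-rate theorems [4], [5] require the controller to acquire information at the entropy rate of the plant. Part of this information can travel in the transmission times instead of the payload [6], [7]. The work [3] quantifies how an unknown bounded delay erodes this gain, and [1] adds bounded disturbances. In [1], the sensor transmits a sign and a time stamp when the scalar estimation error reaches a threshold. For small delays the packets are short and the payload rate is arbitrarily low.

Less is known for vector plants. The work [3] runs one trigger per coordinate and has no disturbances. The example in [1] diagonalizes a pendulum and triggers on a single mode. The journal version [2] gives a sufficient rate for one complex mode, but its necessary conditions are for real scalar plants. We know of no earlier converse for this architecture that covers all convex threshold sets in higher dimension.

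We prove such converses, with matching or nearly matching constructions. All of them assume a fixed convex threshold set, a constant packet size, one packet in flight, and a reset to the interior of the set.

Take $n$ identical modes, and let $H=n\lambda\gamma$ be the entropy produced during one delay. Periodic transmission works with any alphabet larger than $e^H$. Theorem 2 shows that the best threshold design needs $ne^H$ symbols, up to a factor polynomial in $1+H$. Theorem 1 gives the exact delay margin for the smallest possible alphabet. It exceeds the periodic margin for $n\le2$ and falls below it for every $n\ge3$.

Distinct eigenvalues permit smaller alphabets. For diagonal plants with eigenvalues in $[\lambda,2\lambda]$, Theorem 3 shows that the price is an exponentially large threshold. Theorem 4 concerns the guaranteed rate, defined as packet size over minimum triggering interval. For triggering norms that the flow does not decrease, timing can pay only for the slowest mode.

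The proofs turn a design into a covering of a convex body by smaller copies of itself [9]. For copies of ratio $e^{-H/n}$, volume gives the lower bound $e^H$ on their number. The results of Soltan and Vásárhelyi [10], Naszódi [11] and Glazyrin [12] give bounds of order $n$, but not the product of the two. We obtain the product, up to a factor of order $(1+H)^2$, by a sumset count familiar from additive combinatorics [13, Ch. 2]. The number $n+1$ also appears in quantized control, as a minimal number of control values [8]. Other borrowed ideas are credited where they are used.

*Notation.* We write $\log$ and $\ln$ for binary and natural logarithms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm. A *body* $K$ is a compact convex set with $0$ in its interior. Its gauge $\|z\|_K=\inf\{s>0:z\in sK\}$ need not be symmetric. Sums of sets are Minkowski sums. The letter $C$ denotes absolute constants.

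## II. Problem formulation

The plant is
$$\dot x=Ax+Bu+w,\qquad |w(t)|\le M,$$
where $x\in\mathbb R^n$, the pair $(A,B)$ is stabilizable, $w$ is measurable, and $M>0$. A packet sent at time $t_s$ arrives intact at an unknown time $t_c\in[t_s,t_s+\gamma]$, with $\gamma>0$.

Between receptions the controller runs $\dot{\hat x}=A\hat x+Bu$, so the error $z=x-\hat x$ satisfies $\dot z=Az+w$. As in [1], [2], clocks are synchronized and the sensor knows $z$.

A *design* consists of a body $K$, an encoder and a decoder. The sensor transmits at the first time, after the start or the last reception, at which
$$\|z(t)\|_K=1.$$
The packet is one of $N$ symbols, so its size is $\log N$ bits. The encoder may be any causal rule. At reception the estimate jumps by a vector $\bar z$, so that
$$z(t_c^+)=z(t_c)-\bar z.$$
The decoder may choose $\bar z$ as any function of all the symbols and reception times so far.

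The design is *admissible* if there is $\rho_0<1$ such that
$$\|z(t_c^+)\|_K\le\rho_0$$
at every reception, for all $\|z(0)\|_K<1$, all disturbances and all delays. The state is then bounded under any stabilizing linear feedback of $\hat x$. The *threshold radius* is $J=\max_{z\in K}|z|$. For $K=[-J,J]$, this is the requirement of [1].

Let $b_s(t)$ be the number of bits sent by time $t$. The *average rate* is $R_s=\limsup_{t\to\infty}b_s(t)/t$. If all triggering intervals are at least $\tau$, we call $(\log N)/\tau$ a *guaranteed rate*. It bounds $R_s$ from above, and it is the quantity computed in [1, Corollary 1].

For $\lambda\ge0$, call $K$ *$\lambda$-expanding* if
$$\|e^{At}z\|_K\ge e^{\lambda t}\|z\|_K\qquad\text{for all }z\text{ and }t\ge0.$$
If $A=\lambda I$, every body is $\lambda$-expanding. If $A$ is diagonal with entries at least $\lambda$, so is every body symmetric in each coordinate, such as a weighted $\ell_p$ ball. We put
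$$a=e^{\lambda\gamma},\qquad H=n\lambda\gamma.$$

Our benchmark is periodic transmission with period $\gamma$. For $A=\lambda I$ it keeps the state bounded whenever $N>e^H$, by the usual construction [4]. Choose $m$ with $\lfloor N^{m/n}\rfloor>a^m$. Every $m$ periods, split each side of the uncertainty box into $\lfloor N^{m/n}\rfloor$ parts and send the cell index in $m$ packets.

## III. Control design and its limits

We first show that the disturbance alone can deprive the controller of any knowledge of where the error will reach the threshold.

**Lemma 1.** *Consider an admissible design with $N$ symbols and a $\lambda$-expanding $K$. There is a set $V$ of at most $N$ vectors such that*
$$\{y:1\le\|y\|_K\le a\}\subset V+\rho_0K. \tag{1}$$
*If all triggering intervals are at least $\tau$, then also*
$$\partial K\subset V+e^{-A\tau}K. \tag{2}$$

*Proof.* Let $T=\gamma+J/M$, and let $V$ be the set of jumps that the decoder can apply when the first packet arrives at time $T$. Take $p\in\partial K$ and $\Delta\in[0,\gamma]$, and set $s=T-\Delta$. The path
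$$z(t)=\frac ts\,e^{-A(s-t)}p,\qquad 0\le t\le s,$$
is generated by $w(t)=e^{-A(s-t)}p/s$. Since $e^{-A(s-t)}p\in K$, we have $|w|\le J/s\le M$ and $\|z(t)\|_K\le t/s$. The first packet is therefore sent at time $s$.

Let $w=0$ afterwards and deliver the packet at $T$. Admissibility gives $e^{A\Delta}p\in V+\rho_0K$. If $1\le\|y\|_K\le a$, then $\|e^{-A\gamma}y\|_K\le1$. By continuity, $y=e^{A\Delta}p$ for some such $p$ and $\Delta$. This proves (1).

For (2), take $\Delta=0$, and let $v\in V$ be the jump. No event occurs before $T+\tau$, so $e^{A\tau}(p-v)\in K$. ∎

The proof starts from $z(0)=0$, so exact knowledge of the initial state does not help. The argument can also be restarted after any reception that leaves zero error.

For the constructions, note that the disturbance changes $z$ by at most $M\gamma e^{\|A\|\gamma}$ while a packet is in flight. Suppose a coding rule achieves
$$\|e^{A\Delta}p-\bar z\|_K\le\rho<1 \tag{3}$$
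for all sending times, all $p=z(t_s)\in\partial K$ and all delays $\Delta\in[0,\gamma]$. Then multiplying $K$ and the jumps by a large constant gives an admissible design.

### A. Packet size

Let $I(K)$ be the least number of translates of the interior of $K$ that cover $\partial K$. This is the illumination number of $K$. It equals $n+1$ for smooth bodies and $2^n$ for boxes [9].

**Proposition 1.** *A $0$-expanding body $K$ has an admissible design with $N$ symbols for some $\gamma>0$ if and only if $N\ge I(K)$.*

*Proof.* Necessity follows from (1). Conversely, compactness gives $\rho<1$ and a set $V$ of size $I(K)$ with $\partial K\subset V+\rho K$. Send the index of a translate containing $z(t_s)$, and jump by the corresponding vector. This is admissible for small $\gamma$, since $z(t_c)-z(t_s)\to0$ uniformly as $\gamma\to0$. ∎

We next find how much delay the smallest alphabet tolerates when $K$ is optimized.

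**Theorem 1.** *Let $A=\lambda I$ with $\lambda>0$. Every admissible design has $N\ge n+1$. One with $N=n+1$ exists if and only if*
$$e^{\lambda\gamma}<1+\frac1n+\frac1{n^2}. \tag{4}$$
*Both necessary conditions also hold for any $A$ if $K$ is $\lambda$-expanding.*

*Proof.* Let $S$ be the convex hull of $V$. Taking convex hulls in (1) gives $aK\subset S+\rho_0K$. Comparing support functions yields
$$cK\subset S,\qquad c=a-\rho_0>a-1.$$
Thus $0$ is interior to $S$, and $N\ge n+1$.

Suppose $N=n+1$, so that $S$ is a simplex with vertices $v_0,\dots,v_n$. Write the barycentric coordinates of a point $y$ as $b_i+\ell_i(y)$, with $\ell_i$ linear. Then
$$b_i>0,\qquad \sum_ib_i=1,\qquad\sum_i\ell_i=0,\qquad \ell_i(v_k)=\delta_{ik}-b_i.$$
The inclusion $cK\subset S$ says that $\ell_i\ge-b_i/c$ on $K$. Fix $j$ with $b_j\ge1/(n+1)$.

For $p\in\partial K$, let $\phi_i(p)$ be the numbers $\max\{0,1-\|p-v_i\|_K\}$, normalized to sum to one. By (1) they are well defined and continuous. Put $f(p)=\sum_i\phi_i(p)v_i$. Convexity gives $\|p-f(p)\|_K<1$, so the segment from $p$ to $f(p)$ avoids $0$.

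Hence $f$ is homotopic in $\mathbb R^n\setminus\{0\}$ to the inclusion of $\partial K$, which is not null-homotopic. The complement of the ray $\{-sv_j:s\ge0\}$ is star-shaped, so $f(p)=-sv_j$ for some $p\in\partial K$ and $s>0$.

At this point $\phi_i(p)=(1+s)b_i>0$ for each $i\ne j$, so $p-v_i\in K$. Therefore
$$\ell_i(p)\ge1-b_i-b_i/c\quad(i\ne j),\qquad \ell_j(p)\ge-b_j/c.$$
Summing gives
$$\frac1c\ge n-1+b_j\ge\frac{n^2}{n+1}.$$
Since $a-1<c$, this proves (4).

For sufficiency, identify $\mathbb R^n$ with $\{y\in\mathbb R^{n+1}:\sum_iy_i=0\}$. Take the simplex $K=\{y:y_i\ge-1\text{ for all }i\}$, and choose $c$ with $a-1<c<(n+1)/n^2$.

A point $p\in\partial K$ has a coordinate equal to $-1$, so some $p_i\ge1/n$. Send $i$. Let $\bar z$ have $i$th coordinate $nc$ and all other coordinates $-c$. For $\theta\in[1,a]$, the $i$th coordinate of $\theta p-\bar z$ is at least $1/n-nc>-1$. The others are at least $c-a>-1$. Thus (3) holds. ∎

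With $n+1$ symbols, threshold designs tolerate $e^H<(1+1/n+1/n^2)^n$, while periodic transmission tolerates $e^H<n+1$. The first bound equals $3$ for $n=1$ and $49/16$ for $n=2$. For $n\ge3$ it is below $e^{4/3}<4$. Periodic transmission therefore tolerates more delay from three modes on, by a factor asymptotic to $\ln n$.

For larger alphabets we use a covering inequality. It exploits the fact that the order of the jumps does not affect their sum.

**Lemma 2.** *Let $K$ be a body in $\mathbb R^n$ and $\varepsilon>0$. If $(1+\varepsilon)K\subset K+W$ for a set $W$ of at most $N+1$ vectors, then*
$$(1+k\varepsilon)^n\le\binom{N+k}{k}\qquad\text{for every integer }k\ge1.$$

*Proof.* Let $W_k$ be the set of sums of $k$ elements of $W$, with repetitions allowed. It has at most $\binom{N+k}k$ elements. If $(1+k\varepsilon)K\subset K+W_k$, then convexity gives
$$(1+(k+1)\varepsilon)K=(1+k\varepsilon)K+\varepsilon K\subset(1+\varepsilon)K+W_k\subset K+W_{k+1}.$$
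By induction the inclusion holds for all $k$. Now compare volumes. ∎

The matching construction needs a covering of the sphere. Coverings of this quality are known [14]. We include a proof by the standard random method.

**Lemma 3.** *Let $h\ge1$ and $r=e^{-h/n}$. The unit sphere of $\mathbb R^n$ can be covered by at most $Cnh^3r^{1-n}$ balls of radius $r$ with centers in the unit ball.*

*Proof.* We first show that, for $0<s<1$, the unit sphere of $\mathbb R^d$ is covered by at most
$$7d^2\ln(3d/s)\,s^{1-d} \tag{5}$$
such balls of radius $s$. This is clear for $d=1$.

For $d\ge2$, put $s'=s(1-1/d)$. A cap of angular radius $\arcsin s'$ lies in a ball of radius $s'$ centered in the unit ball, and projects onto a $(d-1)$-ball of radius $s'$. The unit $d$-ball has at most twice the volume of the unit $(d-1)$-ball. Hence the cap has normalized area at least $(s')^{d-1}/(2d)\ge s^{d-1}/(2ed)$.

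Take an $(s/d)$-net of the sphere with at most $(3d/s)^d$ points. By the union bound, any number of independent uniform caps exceeding $2ed^2\ln(3d/s)s^{1-d}$ covers the net with positive probability. Enlarging the radii from $s'$ to $s$ proves (5).

If $n<4h^2$, the lemma follows from (5) with $d=n$ and $s=r$.

Otherwise, split the coordinates into $b=\lfloor n/(4h^2)\rfloor$ blocks, each of size $d\le n/b+1\le9h^2$. Set
$$\eta=2hb/n\le1/(2h),\qquad s=\sqrt{1-\eta},\qquad\beta=b^{-1/2}.$$
Cover the unit sphere of each block using (5), and multiply the centers by $\beta$. We have
$$s^{1-d}\le(1-\eta)^{-h/\eta}\le e^{h(1+\eta)}\le e^{h+1/2},\qquad r^{1-n}\ge e^{h-1/4}.$$
The total number of centers is therefore at most $Cnh^3r^{1-n}$.

A unit vector $p$ has a block $y$ with $|y|\ge\beta$. Some center $v$ in that block satisfies $|y-v|\le|y|-\beta(1-s)$. Then $|y|^2-|y-v|^2\ge\beta^2(1-s^2)=2h/n$. Hence $|p-v|^2\le1-2h/n\le r^2$. ∎

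**Theorem 2.** *Let $A=\lambda I$ with $\lambda>0$, and let $N^*$ be the least number of symbols in an admissible design. For all $n$ and $\gamma$,*
$$\frac{n\,e^H}{15(1+H)^2}\le N^*\le C\,n\,(1+H)^4e^H.$$
*The lower bound also holds for any $A$ if $K$ is $\lambda$-expanding. The upper bound also holds for every diagonal $A$ with entries in $[0,\lambda]$.*

*Proof.* By (1), Lemma 2 applies with $W=V\cup\{0\}$ and $\varepsilon=a-1\ge H/n$. Take $k=\lceil n/(1+H)^2\rceil$. By Theorem 1, $k\le n<N$.

If $k=1$, then $2N\ge N+1\ge e^H\ge ne^H/(1+H)^2$. If $k\ge2$, then $k\le2n/(1+H)^2$. Using $\binom{N+k}k\le(2eN/k)^k$, we obtain
$$\ln\frac{2eN}k\ge\frac nk\ln\Big(1+\frac{kH}n\Big)\ge H-\frac{kH^2}{2n}\ge H-1.$$
Thus $N\ge ke^H/(2e^2)$. Since $2e^2<15$, the lower bound follows.

For the upper bound, let $K$ be the unit ball and put
$$h=1+H,\qquad r=e^{-h/n}=e^{-1/n}/a,\qquad\delta=1/(2na\lambda).$$
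The packet has two parts. The first is the index of a center $v$ from Lemma 3 with $|z(t_s)-v|\le r$. The second is a time stamp in the manner of [1], namely the residue of $\lceil t_s/\delta\rceil$ modulo $Q=\lceil\gamma/\delta\rceil+1$.

Given $t_c$, the integer $\lceil t_s/\delta\rceil$ lies in a known half-open interval of length at most $Q$. The decoder thus recovers $q=\delta\lceil t_s/\delta\rceil$, and sets $\bar z=e^{A(t_c-q)}v$. With $p=z(t_s)$,
$$|e^{A\Delta}p-\bar z|\le a\,|p-e^{-A(q-t_s)}v|\le a(r+\lambda\delta)=e^{-1/n}+\frac1{2n}<1.$$
So (3) holds. Finally, $Q\le2ah$ and $r^{1-n}\le e^{1+H}/a$, so the alphabet has size at most $Cnh^4e^H$. ∎

In particular, for identical modes and fixed $H$, the best threshold design needs $\log n+O(1)$ more bits per packet than periodic transmission.

### B. Threshold radius

With distinct eigenvalues, a body that is not expanding can have fewer possible exit points, and even two symbols can suffice. The next result gives the price, with no expansion assumption on $K$. The exponent $n/N$ and the use of polynomial approximation have precedents in bounds on control energy with few inputs [15], [16].

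**Theorem 3.** *Let $A$ be diagonal with entries in $[\lambda,2\lambda]$, where $\lambda>0$. For every $\gamma>0$, every admissible design with $N$ symbols satisfies*
$$J\ge\frac M\lambda\Big(4^{m-3}-\frac12\Big),\qquad m=\Big\lfloor\frac{n-1}N\Big\rfloor.$$
*Conversely, let the entries be $\lambda(1+i/n)$ for $i=1,\dots,n$, and let $2\le N\le2n$. For all sufficiently small $\gamma$ there is an admissible design with $J\le(M/\lambda)e^{42n/N}$.*

*Proof.* The lower bound is trivial for $m\le2$. Assume $m\ge3$ and put $k=m-1$. Fix $\delta\in(0,\gamma]$, and set
$$E=e^{A\delta},\qquad F=E^{-1},\qquad D=E-I,\qquad\theta=e^{-\lambda\delta}.$$
Let $L$ be the span of the jumps available when the first packet arrives at time $\delta$, and let $P$ be the orthogonal projector onto $L$. Since $m\dim L<n$, there is a unit vector $\xi$ orthogonal to $F^iL$ for $i=-1,\dots,k-1$. Take the constant disturbance $w=MA\xi/(2\lambda)$.

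Start from any interior point $\zeta$ of $K$. If an event occurs in $[0,\delta]$, deliver its packet at time $\delta$. Whether or not this happens, there is $v\in L$ such that $E\zeta+DA^{-1}w-v$ is interior to $K$. Apply this fact repeatedly from $\zeta_0=0$, and let $y_j=\zeta_j+A^{-1}w$. Then
$$y_{j+1}-Ey_j\in L,\qquad y_0=\frac{M}{2\lambda}\xi,\qquad|y_j|\le Y:=J+\frac M{2\lambda}.$$

Put $s_j=\langle F^j\xi,(I-P)y_j\rangle$. We have $s_0=M/(2\lambda)$, $s_j\to0$, and
$$s_j-s_{j+1}=\langle F^{j+1}\xi,(PD-DP)y_j\rangle.$$
Summing over $j$ gives
$$\frac M{2\lambda}\le Y\sum_{j\ge1}\big(\|D\|\,|PF^j\xi|+|PF^jD\xi|\big). \tag{6}$$

Both $\xi$ and $D\xi$ are orthogonal to $F^iL$ for $0\le i<k$. Hence $Pq(F)$ annihilates both for every polynomial $q$ of degree below $k$. The spectrum of $F$ lies in $[\theta^2,\theta]$. Interpolating $t^j$ at the $k$ Chebyshev nodes of this interval leaves an error of at most
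$$2\binom jk\theta^{j-k}\Big(\frac{\theta(1-\theta)}4\Big)^k.$$
These errors sum over $j$ to at most $2\cdot4^{-k}/(1-\theta)$. Since $\|D\|\le\theta^{-2}-1$, inequality (6) yields
$$\frac M{2\lambda}\le4^{1-k}\,Y\,\frac{1+\theta}{\theta^2}.$$
Letting $\delta\to0$ gives $Y\ge(M/\lambda)4^{m-3}$, which is the lower bound.

For the converse, group the coordinates by their residue modulo $b=\lfloor N/2\rfloor$. Let $e_1,\dots,e_b$ be the indicator vectors of the groups, and put $\nu_i=\lambda(2+i/n)$. Define $X_{ij}=1/(\nu_i+\nu_j)$ when $i$ and $j$ are in the same group, and $X_{ij}=0$ otherwise. Each block is the Gram matrix of distinct exponentials, so $X$ is positive definite. Moreover,
$$(A+\lambda I)X+X(A+\lambda I)=\sum_le_le_l^T.$$

Let $G=X^{-1}$, $\varrho=2M\|G\|^{1/2}/\lambda$, and $K=\{z:z^TGz\le\varrho^2\}$. Inside $K$, for almost every $t$,
$$\frac d{dt}z^TGz\le-2\lambda z^TGz+\sum_l(e_l^TGz)^2+\lambda\varrho^2.$$
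The form reaches $\varrho^2$ from below, so the right side is nonnegative at every triggering point $p$. Hence $\sigma e_l^TGp\ge\varrho\sqrt{\lambda/b}$ for some $l$ and some sign $\sigma$.

Send $(l,\sigma)$ and set $\bar z=\eta\sigma e_l$. For a small fixed $\eta>0$, subtracting $\bar z$ from $p$ lowers the form by a uniform positive amount. The design is therefore admissible for small $\gamma$.

It remains to bound $J=(2M/\lambda)(\|G\|\|X\|)^{1/2}$. Each group has size $d\le2n/b$. If $i$ is the $t$th member of its group, the inversion formula for Cauchy matrices gives
$$G_{ii}=2\nu_i\prod_{j\ne i}\Big(\frac{\nu_i+\nu_j}{\nu_i-\nu_j}\Big)^2\le6\lambda\Big(\frac{(6n/b)^{d-1}}{(t-1)!\,(d-t)!}\Big)^2\le6\lambda e^{24n/b},$$
where the product runs over the group. Also $X_{ii}\le1/(4\lambda)$. Bounding the norm of each block by its trace, and using $N/3\le b\le n$, we get
$$J\le\frac M\lambda\cdot\frac{5n}b\,e^{12n/b}\le\frac M\lambda e^{14n/b}\le\frac M\lambda e^{42n/N}.\qquad∎$$

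In [1], the threshold can shrink to zero with the delay. With 21 modes in $[\lambda,2\lambda]$ and one-bit packets, it must exceed $16000\,M/\lambda$ at every delay. For these plants, keeping $\lambda J/M$ polynomial in $n$ requires at least $\log n-\log\log n-O(1)$ bits per packet.

### C. Transmission rate

The sufficient rate of [1] vanishes for small delays. The following is its exact vector counterpart for $0$-expanding bodies.

**Theorem 4.** *Let $K$ be $0$-expanding, let $\mu$ be the smallest real part of an eigenvalue of $A$, and put*
$$R_0=\frac{\operatorname{tr}A-\mu}{\ln2}.$$
*For every $\gamma>0$, every guaranteed rate of an admissible design on a dilate of $K$ is at least $R_0$. For every $\varepsilon>0$ and all sufficiently small $\gamma$, some such design has a guaranteed rate of at most $R_0+\varepsilon$.*

*Proof.* For a body $Z$ and a vector $\xi\ne0$, define
$$\pi(Z,\xi)=\operatorname{vol}(Z+[0,\xi])-\operatorname{vol}(Z).$$
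This equals $|\xi|$ times the $(n-1)$-volume of the projection of $Z$ onto $\xi^\perp$. For invertible $T$ it satisfies $\pi(TZ,T\xi)=|\det T|\,\pi(Z,\xi)$.

The sets $K$ and $\partial K$ have the same projections. Thus (2) gives, for every $\xi\ne0$,
$$\pi(K,\xi)\le N\pi(e^{-A\tau}K,\xi)=Ne^{-\tau\operatorname{tr}A}\,\pi(K,e^{A\tau}\xi).$$
Choose $\xi$ to be a nonzero real or imaginary part of an eigenvector whose eigenvalue has real part $\mu$. Then $\pi(K,e^{Aj\tau}\xi)=O(e^{j\mu\tau})$. Iterating the inequality $j$ times and letting $j\to\infty$ gives $N\ge e^{(\operatorname{tr}A-\mu)\tau}$.

For the converse, fix a Euclidean ball $U\subset K/2$ centered at $0$, and let $Z=e^{-A\tau}U$. Choose a maximal set $V\subset\partial K$ for which the translates $v+Z/2$ are disjoint. By maximality, $\partial K\subset V+Z$.

The norms $\|e^{-A\tau}\|$ are bounded because $e^{-A\tau}K\subset K$. The disjoint translates therefore lie in a neighborhood of $\partial K$ of volume $O(\|e^{-A\tau}\|)$. Comparing volumes gives
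$$|V|=O\big(\|e^{-A\tau}\|\,e^{\tau\operatorname{tr}A}\big).$$
Since $\tau^{-1}\ln\|e^{-A\tau}\|\to-\mu$, we can fix $\tau$ with $(\log|V|)/\tau\le R_0+\varepsilon$.

Send a $v\in V$ with $z(t_s)-v\in Z$, and jump by $v$. For $y\in Z$ and $0\le t\le\tau$, we have $\|e^{At}y\|_K\le\|e^{A\tau}y\|_K\le1/2$. Now take $\gamma$ small, and dilate $K$ and $V$ by a large constant. The gauge of the error then stays below $3/4$ for time $\tau$ after each reception. The design is admissible, and its triggering intervals are at least $\tau$. ∎

For $n=1$ we recover $R_0=0$. For an unstable complex mode with a circular threshold, $R_0$ is exactly half the entropy rate. This supplies a necessary condition on the guaranteed rate for the complex plants of [2].

Theorem 4 does not bound the average rate, which may be smaller. For the average rate, Theorem 1 can be combined with a word count of the kind used in [7].

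**Corollary 1.** *Let $A=\lambda I$ with $\lambda>0$ and $n\ge2$. Suppose an admissible design has $R_s\le n\lambda/(2\ln2)$, half the entropy rate, in every realization. Then*
$$\gamma\le\frac{2e\ln(n+1)}{n(n+1)\lambda}.$$

*Proof.* Set $w=0$, and deliver each packet at the first multiple of $\gamma$ strictly after it is sent. Each slot $[i\gamma,(i+1)\gamma)$ then contains at most one transmission. The first $m$ slots define a word over $N$ symbols and a blank, and this word determines all jumps up to time $m\gamma$. The error just after $m\gamma$ lies in $K$. Hence the initial errors that produce a given word lie in a set of volume $e^{-mH}\operatorname{vol}(K)$.

For $0<p\le N$, the number of words with at most $pm$ transmissions is
$$\sum_{j\le pm}\binom mjN^j\le(N/p)^{pm}(1+p)^m\le(eN/p)^{pm}.$$
If $p\ln(eN/p)<H$, the Borel–Cantelli lemma shows that almost every initial error produces more than $pm$ transmissions for all large $m$.

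By hypothesis, the upper density of occupied slots is at most $p_0=H/(2\ln N)$. Lemma 2 with $k=1$ gives $e^H\le N+1$, so $p_0\le1$. Letting $p$ decrease to $p_0$, we conclude that $p_0\ln(eN/p_0)\ge H$. This is equivalent to $H\le2e(\ln N)/N$. The claim follows because $N\ge n+1\ge3$. ∎

For large $n$, halving the entropy rate thus requires a delay far below the inverse entropy rate $\ln 2/(n\lambda)$, which is the time scale of the scalar theory [3].

## IV. Example

The linearized cart–pendulum of [1] has eigenvalues $0$, $-5.6041$, $-0.1428$ and $5.5651$. The design there transmits only the last mode. The estimation error in the zero mode, which corresponds to the cart position, is then the integral of a disturbance component. A constant disturbance can make it grow without bound, so a worst-case design must transmit this mode as well.

Consider a design for these two modes, with $A=\operatorname{diag}(0,\,5.5651)$ and a threshold set symmetric in each modal coordinate. Such a set is $0$-expanding. By Proposition 1 and the bound $I(K)\ge n+1$ [9], it needs at least three symbols, so one-bit packets no longer suffice. By Theorem 4, its guaranteed rate is at least
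$$5.5651/\ln2\approx8.03\ \text{bits/s},$$
however small the delay. This is the full rate of the data-rate theorem. For this class of designs, bounding the cart error removes the entire saving in guaranteed rate.

## V. Conclusions

For identical unstable modes, we found the least packet size of fixed convex threshold designs up to $O(\log(2+H))$ bits, and their exact delay margin with the smallest alphabet. For diagonal plants with eigenvalues within a factor of two, small alphabets require exponentially large thresholds. For $0$-expanding threshold sets, timing removes only the slowest mode from the guaranteed rate.

These limits belong to the architecture of [1] and not to the channel. They do not cover moving or nonconvex thresholds, variable packet sizes, or several packets in flight. The exact dependence on $H$ in Theorem 2 and the sharpness of Corollary 1 remain open.

## References

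[1] M. J. Khojasteh, M. Hedayatpour, J. Cortés, M. Franceschetti, "Event-triggered stabilization of disturbed linear systems over digital channels," arXiv:1801.08704.

[2] M. J. Khojasteh, M. Hedayatpour, J. Cortés, M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[3] M. J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[4] S. Tatikonda, S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, 2004.

[5] G. N. Nair, R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[6] E. Kofman, J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," *IEEE Conf. Decision and Control*, 2006.

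[7] J. Pearson, J. P. Hespanha, D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Automat. Control*, 2017.

[8] K. Li, J. Baillieul, "Robust and efficient quantization and coding for control of multidimensional linear systems under data rate constraints," *Int. J. Robust Nonlinear Control*, 2007.

[9] K. Bezdek, M. A. Khan, "The geometry of homothetic covering and illumination," arXiv:1602.06040.

[10] V. Soltan, É. Vásárhelyi, "Covering a convex body by smaller homothetic copies," *Geom. Dedicata*, 1993.

[11] M. Naszódi, "Covering a set with homothets of a convex body," *Positivity*, 2010.

[12] A. Glazyrin, "Covering by homothets and illuminating convex bodies," arXiv:1905.10516.

[13] T. Tao, V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[14] K. Böröczky Jr., G. Wintsche, "Covering the sphere by equal spherical balls," in *Discrete and Computational Geometry*, Springer, 2003.

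[15] F. Pasqualetti, S. Zampieri, F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, 2014.

[16] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," *Systems Control Lett.*, 2016.
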